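# A Short Analysis of Stewart's Method for Solving Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $A$ be an $m\times n$ matrix of rank $n$, and let $f(x)$ be the sum of the components of $\exp(-Ax)$. Stewart showed that Newton's method with exact line searches, provided these searches have minimizers, drives $f$ to its infimum even when the infimum is not attained. This paper gives a self-contained proof of about a page. It asks only that each step lower $f$ at least as much as the best fraction of the Newton step. The proof takes limits of the terms of $f$ and of the Newton directions, rather than of the iterates. It ends with an identity that also shows how a minimizing sequence yields a solution of $Ax\ge 0$ with as many strict inequalities as possible.

## 1 Introduction

This paper concerns a method for solving the system

$$Ax\ge 0, \tag{1.1}$$

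in which $A$ is a real $m\times n$ matrix of rank $n$ with rows $a_i^{\mathrm T}$. The method is to apply Newton's iteration, with line searches, to

$$f(x)=\sum_{i=1}^m e^{-a_i^{\mathrm T}x}. \tag{1.2}$$

The main theorem of Stewart's report [7, Theorem 6] says that any sequence $\{x^k\}$ so generated satisfies¹

$$\lim_{k\to\infty}f(x^k)=\inf_x f(x). \tag{1.3}$$

The difficulty is that when (1.1) has a nontrivial solution the infimum is not attained, and the iterates have no limit point at which to examine the method.

Stewart appeals to general convergence theory when $f$ has a minimum. For the other case he first proves a uniform descent theorem for perturbed Newton steps and a bound on weighted pseudo-inverses. He then separates the bounded components of $Ax^k$ from the divergent ones, changes variables, and shows that one block of the Newton step approaches the Newton step of a reduced function.

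Our idea is to look for limit points elsewhere. The terms of the sum (1.2) stay bounded, and so do the Newton directions. At a joint limit point of the two, the line search becomes an exact inequality and the Newton equations become an exact equation. These two relations force (1.3), whether or not $f$ has a minimum.

The use of (1.2) to solve (1.1) goes back to Motzkin [6]. The only earlier proof of (1.3) known to us is the one in [7], but two of our ingredients are borrowed. The directions are bounded by the sign argument from Stewart's later paper [8] on weighted pseudo-inverses, whose boundedness was also found by Dikin (see [11]) and Todd [10]. Limits of the terms of $f$ were used to analyze boosting algorithms by Collins, Schapire, and Singer [1], following Della Pietra, Della Pietra, and Lafferty [3], and our identity (3.4) is a form of the Pythagorean identity for relative entropy [2, 3]. For later work on minimizing such functions at infinity, see [4, 9]. What we add is the joint passage to the limit, which replaces both the descent theorem and the block analysis of [7]. The borrowed steps take a few lines each and are proved in full.

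Notation is fixed in §2. The whole proof of (1.3) is in §3. In §4 we recover solutions of (1.1) as a by-product, and §5 contains some closing remarks.

¹ The right-hand side is printed in [7] as $\inf f(x^k)$, but the proof and its application show that the infimum over all $x$ is meant.

## 2 Preliminaries

Given points $x^0,x^1,\ldots$, define the *weights*

$$w_i^k=e^{-a_i^{\mathrm T}x^k}>0.$$

Then

$$f(x^k)=\sum_i w_i^k,\qquad f'(x^k)=-\sum_i w_i^ka_i,\qquad f''(x^k)=\sum_i w_i^ka_ia_i^{\mathrm T}.$$

The last matrix is positive definite because $A$ has rank $n$. The Newton direction $d^k=-f''(x^k)^{-1}f'(x^k)$ is therefore the unique solution of

$$\sum_i w_i^k\,(1-a_i^{\mathrm T}d^k)\,a_i=0. \tag{2.1}$$

In [7] the next iterate is the minimizer of $f$ on the line $x^k+\alpha d^k$. We shall assume only that

$$f(x^{k+1})\le f(x^k+\alpha d^k)\qquad(0\le\alpha\le1,\quad k=0,1,\ldots). \tag{2.2}$$

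An exact line search satisfies (2.2) whenever it has a minimizer, which it need not (consider $f(x)=e^{-x}$). A search over $0\le\alpha\le 1$ always has one, so sequences satisfying (2.2) exist for every $A$ and $x^0$.

For use in §4, let $\mathcal Z^*$ be the set of indices $i$ such that $a_i^{\mathrm T}x=0$ for every solution $x$ of (1.1), and let $\mathcal P^*$ be its complement. A solution is *maximally positive* if $a_i^{\mathrm T}x>0$ for all $i\in\mathcal P^*$. Since $A$ has rank $n$, a nontrivial solution exists exactly when $\mathcal P^*\neq\emptyset$.

## 3 The descent of Newton's method

Some of the weights may tend to zero, and at very different rates. To bound the Newton directions, however, we need only their signs.

**Lemma 1** *For any sequence $\{x^k\}$, the directions $d^k$ are bounded.*

**Proof.** If not, then along a subsequence $\|d^k\|\to\infty$ and $d^k/\|d^k\|\to v\ne0$. By (2.1),

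$$\sum_i w_i^k\,(1-a_i^{\mathrm T}d^k)(a_i^{\mathrm T}v)=0.$$

The terms with $a_i^{\mathrm T}v=0$ vanish. Every other term is eventually negative, since $w_i^k>0$ and

$$\frac{(1-a_i^{\mathrm T}d^k)(a_i^{\mathrm T}v)}{\|d^k\|}\to-(a_i^{\mathrm T}v)^2<0.$$

As $Av\neq0$, there is at least one such term, and we have a contradiction. ∎

The main theorem needs no further preparation.

**Theorem 2** *Let $A$ have rank $n$, and let $\{x^k\}$ satisfy (2.2). Then $f(x^k)\to\inf_x f(x)$.*

**Proof.** By (2.2) with $\alpha=0$, the values $f(x^k)$ decrease to a limit $\gamma\geq 0$, and $0<w_i^k\le f(x^0)$. By Lemma 1 there is then a subsequence along which $w^k\to w\ge0$ and $d^k\to d$. All limits below are taken along it. Note that $\sum_i w_i=\gamma$, and put $z_i=a_i^{\mathrm T}d$.

Passing to the limit in $\gamma\le f(x^{k+1})\le f(x^k+\alpha d^k)$ and in (2.1), we get

$$\sum_i w_i\le\sum_i w_ie^{-\alpha z_i}\qquad(0\le\alpha\le1) \tag{3.1}$$

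and

$$\sum_i w_iz_ia_i=\sum_i w_ia_i. \tag{3.2}$$

Equality holds in (3.1) at $\alpha=0$, so the derivative of the right-hand side is nonnegative there; that is, $\sum_i w_iz_i\le0$. Multiplying (3.2) by $d^{\mathrm T}$ now gives

$$\sum_i w_iz_i^2=\sum_i w_iz_i\le0.$$

Hence every $w_iz_i$ is zero, and (3.2) becomes

$$A^{\mathrm T}w=0. \tag{3.3}$$

Now let $x$ be any point. For $i$ in the set $\mathcal S=\{i: w_i>0\}$, put

$$t_i=a_i^{\mathrm T}x+\ln w_i=\lim a_i^{\mathrm T}(x-x^k).$$

Then $e^{-a_i^{\mathrm T}x}=w_ie^{-t_i}$, and by (3.3) we have $\sum_{i\in\mathcal S}w_it_i=\lim w^{\mathrm T}A(x-x^k)=0$. Therefore

$$f(x)-\gamma=\sum_{i\notin\mathcal S}e^{-a_i^{\mathrm T}x}+\sum_{i\in\mathcal S}w_i\,(e^{-t_i}-1+t_i). \tag{3.4}$$

Since $e^{-t}\ge1-t$, every term on the right is nonnegative. Thus $f(x)\ge\gamma$ for all $x$, and $\gamma$ is the infimum of $f$. ∎

## 4 Recovering a solution

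The proof of the main theorem is complete. To solve (1.1) one must also know how minimizing sequences behave, which is the subject of a separate development in [7, §3]. Here the answer can be read from (3.3) and (3.4).

**Theorem 3** *Let $A$ have rank $n$, let $\gamma=\inf_x f(x)$, and let $\{y^k\}$ be any sequence with $f(y^k)\to\gamma$. Let $Q$ be the orthogonal projector onto $\{x: a_i^{\mathrm T}x=0 \text{ for all } i\in\mathcal Z^*\}$. Then $(I-Q)y^k$ converges to a limit that does not depend on the sequence, and there is a constant $C$ such that*

$$a_i^{\mathrm T}Qy^k\ge-\ln[f(y^k)-\gamma]-C\qquad(i\in\mathcal P^*). \tag{4.1}$$

*Hence $Qy^k$ is a maximally positive solution for all large $k$. The function $f$ has a minimizer if and only if (1.1) has no nontrivial solution, and in that case the minimizer is unique and $y^k$ converges to it.*

**Proof.** Obtain $w$ and $\mathcal S$ from any sequence satisfying (2.2). For the moment define $Q$ with $\mathcal S$ in place of $\mathcal Z^*$. We shall find that the two sets coincide.

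When $x=y^k$, each term on the right of (3.4) is at most $f(y^k)-\gamma$. The function $e^{-t}-1+t$ vanishes at zero and is strictly monotone on either side. It follows that

$$a_i^{\mathrm T}y^k\to-\ln w_i\quad(i\in\mathcal S),\qquad a_i^{\mathrm T}y^k\ge-\ln[f(y^k)-\gamma]\quad(i\notin\mathcal S). \tag{4.2}$$

The linear map $x\mapsto(a_i^{\mathrm T}x)_{i\in\mathcal S}$ is one-to-one on the range of $I-Q$, and it takes the same value at $(I-Q)y^k$ as at $y^k$. By the first half of (4.2), $(I-Q)y^k$ therefore converges to a vector determined by $w$. In particular it is bounded, so the second half gives the inequality in (4.1) for $i\notin\mathcal S$.

For large $k$, then, $AQy^k$ is zero on $\mathcal S$ and positive elsewhere, whence $\mathcal Z^*\subseteq\mathcal S$. Conversely, if $Ax\ge0$, then $w^{\mathrm T}Ax=0$ forces $a_i^{\mathrm T}x=0$ for $i\in\mathcal S$. Thus $\mathcal S=\mathcal Z^*$.

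Finally, if $\mathcal P^*\ne\emptyset$, the first sum in (3.4) is always positive, and $f$ has no minimizer. If $\mathcal P^*=\emptyset$, then $Q=0$, and all minimizing sequences converge to the same point, which must be the unique minimizer. ∎

By Theorem 2 we may take the Newton iterates for $\{y^k\}$. According to (4.2), the set $\mathcal Z^*$ needed to form $Q$ consists of the indices at which $Ax^k$ has a finite limit. The remaining components tend to $+\infty$.

## 5 Conclusions

The proof in [7] could be shortened by replacing its inductive bound on weighted pseudo-inverses with the argument of [8]. That would still leave the two cases, the Taylor estimates for perturbed steps, the change of variables, and the asymptotic analysis of a partitioned system. None of these appears in §3. The reason is that the limiting equation (3.2) never has to be solved. It is only multiplied by $d^{\mathrm T}$, so it does not matter that the limiting Hessian may be singular.

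The pseudo-inverse bound itself [7, Theorem 5] is not lost. The proof of Lemma 1 applies unchanged to arbitrary positive weights, with the number $1$ in (2.1) replaced by the $i$th component of a fixed vector $b$. Letting $b$ run through the coordinate vectors shows that $(A^{\mathrm T}DA)^{-1}A^{\mathrm T}D$ is bounded over all positive diagonal $D$.

Like the original analysis, ours is qualitative. It gives no bound on the number of iterations, and no finite test for deciding which components of $Ax^k$ are converging. Global rates for Newton's method are known when the Hessian varies by at most a constant factor over a level set [5], but that condition already fails for $f(x)=e^{-x}$.
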